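\documentclass[10pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathscr{L}}
\newcommand{\Err}{\mathscr{E}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dv}{div}

\title{A sharp logarithmic barrier for learning forward-backward stochastic differential equations from the pathwise Euler--Maruyama loss}
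\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Keywords:} Forward-backward stochastic differential equations, neural networks, loss functions, strong error bounds, lower bounds, and graded time grids.

\noindent\textit{MSC codes:} 65C30, 60H35, 60H07, 65M15, and 68T07.

\begin{abstract}
We determine how accurate a neural network can be when it is trained to optimality on the pathwise loss of Raissi, for arbitrary time grids and a wide class of weightings. We consider bounded, smooth, uniformly elliptic semilinear problems with any non-constant terminal condition. We prove that the strong error is at least a constant times $1/\log(1+\Lambda)$, where $\Lambda$ is the ratio of the largest weight to the smallest, multiplied by the ratio of the largest time step to the average one. Hence the method never converges on uniform or Chebyshev grids. The bound is sharp. An explicit graded grid makes the unmodified loss convergent, with error of order $1/\log N$ for $N$ steps, and no grid does better. If the weights may vary by a factor $\kappa$, the optimal error has order $N^{-1/2}+1/\log(\kappa N)$. For the heat equation on uniform grids we find the limit of the minimisers in closed form.
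\end{abstract}

\section{Introduction}
\label{sec:intro}

Semilinear parabolic equations in many dimensions arise in pricing and in stochastic control, and are beyond the reach of meshes. The Feynman--Kac theorem ties them to forward-backward stochastic differential equations, whose forward paths can be simulated in any dimension. Such paths have become a standard source of training data for neural networks \cite{HJE}. In the method of Raissi \cite{Raissi}, a single network stands in for the solution $u$, and is trained on the sum of the squared Euler--Maruyama residuals along each path. The attraction is that this should deliver the whole backward path, as well as its initial value.

Sheridan-Methven \cite{SM} bounded the strong error of the resulting paths by $\max\{\Delta t^{1/2},\epsilon_\theta\}$, where $\epsilon_\theta$ is the uniform error of the network, and proposed multilevel Monte Carlo estimators on that basis. That analysis has to assume that training makes $\epsilon_\theta$ small. The same report asks whether the network approaches $u$ as training proceeds, and suggests that exact minimisers satisfy $\epsilon_\theta=O(\Delta t^{1/2})$. It also asks whether Chebyshev time points, antithetic paths or a reweighted terminal term would help. Park and Tu \cite{PT} have since shown that the loss contains a bias which survives the refinement of a uniform grid.

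Two questions remain: how much error this bias leaves in the trained network, and whether any other grid or weighting removes it. We answer both, with matching upper and lower bounds.

\subsection{Contributions of this report}

In decreasing order of importance, the results are these.

\begin{description}
\item[\normalfont\textit{A logarithmic barrier:}] For every problem in our class, a well trained network has strong error at least $c/\log(1+\Lambda)$, with $\Lambda$ as in the abstract (theorem~\ref{thm:lower}). On uniform and Chebyshev grids, every network whose loss is within a factor $1+c$ of the optimum stays a fixed distance from $u$ (corollary~\ref{cor:uniform}).

\item[\normalfont\textit{Optimal grids and weights:}] The barrier is attained (theorems~\ref{thm:upper} and~\ref{thm:optimal}). Moving the time points is enough to make Raissi's loss convergent, and the best rate is exactly $1/\log N$. To recover the usual rate $N^{-1/2}$, it is necessary and sufficient to let the weights span a factor $\exp(c\sqrt N)$.

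\item[\normalfont\textit{The function which is learnt:}] For the heat equation, the minimisers converge to the solution with its $k$-th Wiener chaos multiplied by an explicit power of time (theorem~\ref{thm:heat}).
\end{description}

The bounds concern the expected loss and the error along the whole path. They are proved for a decoupled forward process, and their constants may depend on the dimension. Decoupled systems are special cases of coupled ones, so the lower bound also limits any general convergence theorem for the latter.

\subsection{Structure of this report}

\begin{description}
\item[\normalfont\textit{Section \ref{sec:prelim}:}] Sets out the problem, the loss and the related literature.
\item[\normalfont\textit{Section \ref{sec:analysis}:}] States and proves the results.
\item[\normalfont\textit{Section \ref{sec:future}:}] Lists the questions left open.
\item[\normalfont\textit{Section \ref{sec:conclusions}:}] Draws the practical conclusions.
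\end{description}

\section{Mathematical preliminaries}
\label{sec:prelim}

\subsection{Forward-backward stochastic differential equations}

Let $W$ be a $d$-dimensional Brownian motion with filtration $(\mathcal F_t)$. On $[0,T]$ we consider
\begin{align*}
dX_t&=a(t,X_t)\,dt+b(t,X_t)\,dW_t, & X_0&=x_0\in\R^d,\\
dY_t&=\phi(t,X_t,Y_t,Z_t)\,dt+Z_t\cdot dW_t, & Y_T&=g(X_T).
\end{align*}
The associated partial differential equation is
\begin{equation}
\label{eq:pde}
\partial_tu+a\cdot\nabla u+\tfrac12\tr(b^\top\nabla^2u\,b)=\phi(t,x,u,b^\top\nabla u),\qquad u(T,\cdot)=g,
\end{equation}
where $\nabla^2$ is the Hessian. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\norm{\xi}=(\E|\xi|^2)^{1/2}$. The next three assumptions are in force everywhere except in section~\ref{sec:heat}.

\begin{assumption}
The functions $a$ and $b$ are bounded and smooth, with bounded derivatives of all orders. The matrix $b$ has a bounded inverse.
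\end{assumption}

\begin{assumption}
Equation \eqref{eq:pde} has a bounded smooth solution $u$, with bounded derivatives of all orders.
\end{assumption}

\begin{assumption}
\label{as:driver}
The driver $\phi$ is continuous, and is $C^2$ in $(x,y,z)$. A constant $K\geq1$ bounds $\partial_y\phi$, $\nabla_z\phi$, and the first derivatives of $\nabla_z\phi$ in $(x,y,z)$. Moreover $|\phi-z\cdot\nabla_z\phi|\leq K(1+|y|)$.
\end{assumption}

By It\^o's formula, $Y_t=u(t,X_t)$ and $Z_t=(b^\top\nabla u)(t,X_t)$. Assumption~\ref{as:driver} allows linear drivers with bounded smooth coefficients. It also allows any smooth driver $\phi(y,z)$ once it is cut off outside a ball containing the range of $(u,b^\top\nabla u)$, which does not alter $u$. We need no monotonicity, and no smallness of $T$ or $K$.

\subsection{Neural networks}

A \emph{design} consists of a grid $0=t_0<\dots<t_N=T$, weights $w_0,\dots,w_N>0$, and a further weight $w'\geq0$. Put $h_n=t_{n+1}-t_n$, $\Delta t=\max_nh_n$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$. The Euler--Maruyama scheme is
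\[
\hX_0=x_0,\qquad \hX_{n+1}=\hX_n+a_nh_n+b_n\Delta W_n,
\]
where $a_n$ and $b_n$ are evaluated at $(t_n,\hX_n)$.

A \emph{candidate} is a sequence $v=(v_0,\dots,v_N)$ of $C^1$ functions on $\R^d$ which, together with their gradients, grow at most polynomially. A network $\hat u(t,x;\theta)$ gives the candidate $v_n=\hat u(t_n,\cdot\,;\theta)$. Set $\hY_n=v_n(\hX_n)$ and $\hZ_n=b_n^\top\nabla v_n(\hX_n)$. The residuals and the loss are
\begin{gather}
r_n=\hY_{n+1}-\hY_n-h_n\phi(t_n,\hX_n,\hY_n,\hZ_n)-\hZ_n\cdot\Delta W_n,\notag\\
\Loss(v)=\sum_{n=0}^{N-1}w_n\norm{r_n}^2+w_N\norm{(v_N-g)(\hX_N)}^2+w'\norm{\nabla(v_N-g)(\hX_N)}^2.\label{eq:loss}
\end{gather}
With $w_0=\dots=w_N=1$, which we call \emph{unit weights}, this is the expectation of Raissi's loss per path. It is the objective of stochastic gradient descent when fresh paths are drawn at each iteration. The last term is optional.

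\begin{definition}
The \emph{strong error} of a candidate is
\[
\Err(v)=\sup_{0\leq t\leq T}\big(\norm{X_t-\overline X_t}+\norm{Y_t-\overline Y_t}\big),
\]
where a bar denotes the value of the approximation at the last grid point not exceeding $t$. Its \emph{training gap} $\varepsilon(v)\geq0$ is given by
\[
\varepsilon(v)^2=S\,\big(\Loss(v)-\inf\Loss\big),\qquad S=\sum_{n=0}^N\frac1{w_n},
\]
where the infimum is over all candidates. The \emph{dynamic range} of a design is
\[
\Lambda=\frac{\max_{n<N}w_n}{\min_{n<N}w_n}\cdot\frac{N\Delta t}{T}\geq1.
\]
\end{definition}

The factor $S$ makes $\varepsilon$ invariant under rescaling of the loss. For unit weights on a uniform grid, $S\Loss(u)$ is of order one, so $\varepsilon^2$ measures the excess loss relative to the loss of the solution.

\begin{remark}
For each design, networks can make $\varepsilon$ arbitrarily small. Indeed, $\tanh$ networks approximate a $C^1$ function and its gradient in $L^2$ of any finite measure for which these are square integrable \cite{Hornik}. Apply this to $\sum_n\delta_{t_n}\otimes\operatorname{law}(\hX_n)$, and note that $\Loss$ is continuous in that norm. Thus $\varepsilon\to0$ describes wider networks trained to optimality.
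\end{remark}

\subsection{Previous research}

Zhang and Cai \cite{ZC} observed experimentally that the error of Raissi's method can grow as the grid is refined, and proposed other losses. Sheridan-Methven \cite{SM} expanded the residual, isolated its leading term $m_n$ (defined below), and proposed subtracting it to reduce variance.

The closest work to ours is by Park and Tu \cite{PT}. For a fixed smooth network on uniform grids, they prove that the rescaled loss tends to the mean square residual of \eqref{eq:pde} plus a penalty on the Hessian. They conclude that minimising it can give the wrong function, illustrate this with a quadratic family, and remove the penalty by Heun integration. The identification of the bias is theirs. It is an instance of the double sampling problem of reinforcement learning \cite{Baird,ZY}. The remainder in their expansion depends on third derivatives of the network, so it does not control minimisers over a universal class, and it does not address other grids or weights.

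A posteriori upper bounds are known for several losses \cite{BS,HL}, recently including bounds in terms of $\sum_n\norm{r_n}^2/h_n$ \cite{XZ}. That sum is of order one even at $u$, so such a bound cannot establish convergence for \eqref{eq:loss}. Hur\'e, Pham and Warin \cite{HPW} obtain convergence by minimising the residuals one at a time, backwards. Formally, this is the limit of \eqref{eq:loss} as $w_{n+1}/w_n\to\infty$. Temporal weights have been used to ease the optimisation of physics-informed networks \cite{WSP}, and graded grids to handle irregular terminal data \cite{GM}. We know of no earlier general lower bound on the error of minimisers of \eqref{eq:loss}, nor of a proof that some grid makes them converge.

\section{Numerical analysis}
\label{sec:analysis}

Both of our main bounds come from one comparison. We move a candidate slightly towards a multiple of $u$, by an amount depending on time, and use the fact that the loss cannot fall by more than $\varepsilon^2/S$. Moving towards $u$ gives the upper bound. Moving towards $(1-\lambda)u$, which has a smaller Hessian, gives the lower bound. No bound on the derivatives of the candidate is used.

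\subsection{Convenient notation}

We write $A\preceq B$, or $B\succeq A$, if $A\leq CB$, and $A\asymp B$ if both $A\preceq B$ and $B\preceq A$. The positive constants $C$ and $c$, and those in $O(\cdot)$, depend only on the problem and on $K$. They never depend on the design or on the candidate.

Along the discrete path the solution gives $U_n=u(t_n,\hX_n)$, $Z^*_n=b_n^\top\nabla u(t_n,\hX_n)$ and $\phi_n^*=\phi(t_n,\hX_n,U_n,Z_n^*)$, all of which are bounded. Let $r_n^*$ be the residual of the candidate $u$. For a general candidate put
\[
e_n=\hY_n-U_n,\qquad \zeta_n=\hZ_n-Z_n^*,\qquad \delta_n=\phi(t_n,\hX_n,\hY_n,\hZ_n)-\phi_n^*,
\]
so that $|\delta_n|\leq K(|e_n|+|\zeta_n|)$ and
\begin{equation}
\label{eq:rho}
\rho_n:=r_n-r_n^*=e_{n+1}-e_n-h_n\delta_n-\zeta_n\cdot\Delta W_n.
\end{equation}
By \eqref{eq:rho} and Young's inequality,
\begin{equation}
\label{eq:energy}
\norm{e_{n+1}-\rho_n}^2=\norm{e_n+h_n\delta_n}^2+h_n\norm{\zeta_n}^2\geq(1-Ch_n)\norm{e_n}^2+\tfrac12h_n\norm{\zeta_n}^2.
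\end{equation}
Lastly, set
\[
M=\max_{n\leq N}\norm{e_n},\qquad \omega=M+\Delta t^{1/2}.
\]

\begin{lemma}
\label{lem:omega}
$\Err(v)\asymp\omega$.
\end{lemma}

\begin{proof}
The Euler--Maruyama scheme has strong order $\frac12$ \cite[theorem 10.2.2]{KP} and $u$ is Lipschitz, so $\Err\preceq\omega$. Conversely, $|e_n|\leq|\hY_n-Y_{t_n}|+C|\hX_n-X_{t_n}|$ gives $M\preceq\Err$. Let $h_n=\Delta t$. As $\overline X$ is constant on $[t_n,t_{n+1})$, ellipticity gives $2\Err\geq\norm{X_{t_n+s}-X_{t_n}}\geq c\sqrt s-Cs$ for $s<\Delta t$. Taking $s$ to be a small fixed multiple of $\Delta t$ gives $\Delta t^{1/2}\preceq\Err$.
\end{proof}

\subsection{The loss function}

\subsubsection{The residual of the solution}

Put $H_n=b_n^\top\nabla^2u(t_n,\hX_n)b_n$ and $m_n=\frac12(\Delta W_n^\top H_n\Delta W_n-h_n\tr H_n)$. Taylor's theorem and \eqref{eq:pde} give, as in \cite{SM,PT},
\begin{equation}
\label{eq:taylor}
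\norm{r_n^*-m_n}\preceq h_n^{3/2},\qquad \norm{m_n}^2=\tfrac12h_n^2\norm{H_n}^2.
\end{equation}
The variable $m_n$ is orthogonal to the space
\[
\mathcal A_n=\{\xi+\xi'\cdot\Delta W_n:\ \xi,\xi'\text{ square integrable and }\mathcal F_{t_n}\text{-measurable}\}.
\]
Although $m_n$ has size $h_n$, its correlation with a function of $\hX_{n+1}$ is much smaller. We prove this by Malliavin integration by parts, whose use for the Euler--Maruyama scheme goes back to Bally and Talay \cite{BT}. We give the argument because it must be uniform over all grids.

\begin{lemma}
\label{lem:ibp}
There is $c_0>0$ with the following property. If $\Delta t\leq c_0$, $1\leq n\leq N$, and $f\in C^1$ and $\nabla f$ grow at most polynomially, then
\[
|\E\nabla f(\hX_n)|\preceq t_n^{-1/2}\norm{f(\hX_n)},\qquad
|\E(m_{n-1}f(\hX_n))|\preceq h_{n-1}^2t_n^{-1}\norm{f(\hX_n)}.
\]
\end{lemma}

\begin{proof}
By approximation we may take $f$ smooth and compactly supported. Two Gaussian integrations by parts in $\Delta W_{n-1}$ give
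\[
\E(m_{n-1}f(\hX_n))=\tfrac12h_{n-1}^2\,\E\tr\big(b_{n-1}H_{n-1}b_{n-1}^\top\nabla^2f(\hX_n)\big).
\]
We use the following standard result \cite[proposition 2.1.4 and the estimate after it]{Nualart}. If $F$ and $G$ are smooth in the sense of Malliavin, then $|\E(G\,\partial^{\mathbf k}f(F))|\leq C'\norm{f(F)}$. Here $C'$ depends only on $d$, the multi-index $\mathbf k$, and bounds on finitely many Sobolev norms of $F$ and $G$ and moments of the inverse Malliavin matrix of $F$. We take $F=(\hX_n-x_0)/\sqrt{t_n}$, and let $G$ be $1$ or an entry of $b_{n-1}H_{n-1}b_{n-1}^\top$. It remains to bound those norms and moments uniformly.

Differentiate the scheme repeatedly and apply the Burkholder--Davis--Gundy and Gr\"onwall inequalities. Each moment of $D^k_{s_1,\dots,s_k}\hX_n$ is then bounded, uniformly in the $s_i$ and in the grid. This derivative vanishes unless every $s_i\leq t_n$, and each $L^p$ norm of $\hX_n-x_0$ is $O(\sqrt{t_n})$. Hence the Sobolev norms of $F$ and $G$ are bounded.

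The Malliavin matrix of $\hX_n$ is
\[
\gamma=\sum_{j<n}h_jJ_jb_jb_j^\top J_j^\top,\qquad J_j=A_{n-1}\cdots A_{j+1},\qquad A_j=I+h_j\nabla a_j+\sum_{l=1}^d\nabla b_j^{(l)}\Delta W_j^l,
\]
where $b^{(l)}$ is the $l$-th column of $b$. Call step $j$ \emph{large} if $|\Delta W_j|>c_0$. Let $\widetilde A_j$ be $A_j$ with $\Delta W_j$ replaced by zero on a large step. For small $c_0$ we have $|\widetilde A_j-I|\leq\frac12$. The truncated increment is symmetric. Therefore $\widetilde A_j$ and $\widetilde A_j^{-1}$ each equal $I$, plus a martingale difference of size $O(|\Delta W_j|)$, plus $O(h_j+|\Delta W_j|^2)$. With $P_k=\widetilde A_{k-1}\cdots\widetilde A_0$, the same two inequalities bound every moment of $\max_k|P_k|$ and $\max_k|P_k^{-1}|$.

Let $j_*$ be the last large step with $j_*<n$, or $0$ if there is none. For $j\geq j_*$ we have $J_j=P_nP_{j+1}^{-1}$. Keeping only these terms of $\gamma$ gives
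\[
t_n|\gamma^{-1}|\preceq\frac{t_n}{t_n-t_{j_*}}\,|P_n^{-1}|^2\max_k|P_k|^2.
\]
For each $p$, step $j$ is large with probability at most $C_ph_j^{p+1}$. Hence
\[
\E\Big(\frac{t_n}{t_n-t_{j_*}}\Big)^p\leq1+\sum_{j<n}(T/h_j)^pC_ph_j^{p+1}\leq1+C_pT^{p+1}.
\]
So every moment of $t_n\gamma^{-1}$, the inverse Malliavin matrix of $F$, is bounded.
\end{proof}

Since $\rho_n-e_{n+1}\in\mathcal A_n$, we have $\E(m_n\rho_n)=\E(m_ne_{n+1})$. For $\Delta t\leq c_0$, lemma~\ref{lem:ibp} and \eqref{eq:taylor} therefore give
\begin{equation}
\label{eq:corr}
|\E(r_n^*e_{n+1})|\preceq\frac{h_n^2M}{t_{n+1}}+h_n^{3/2}M,\qquad
|\E(r_n^*\rho_n)|\preceq\frac{h_n^2M}{t_{n+1}}+h_n^{3/2}\norm{\rho_n}.
\end{equation}

\subsubsection{The error in the gradient}

The next lemma is a discrete interpolation inequality. It controls the gradient of the error by the error itself and by $\norm{\rho_n}/h_n$, which plays the part of a second derivative.

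\begin{lemma}
\label{lem:interp}
Let $\Delta t\leq c_0$, $n<N$ and $t_n\geq\tau>0$. Let $G\colon\R^d\to\R^d$ be $C^1$, with $G$ and $\nabla G$ bounded. Then, with a constant depending also on $\tau$ and these bounds,
\[
|\E(\zeta_n\cdot G(\hX_n))|+\E\min\{|\zeta_n|,|\zeta_n|^2\}\preceq\omega\,(1+\norm{\rho_n}/h_n).
\]
\end{lemma}

\begin{proof}
Write $h=h_n$, evaluate $a$ and $b$ at $(t_n,x)$, and let $\eta\sim\mathcal N(0,hI)$. Decompose
\[
F(x,\eta):=(v_{n+1}-u(t_{n+1},\cdot))(x+ah+b\eta)=f(x)+z(x)\cdot\eta+F^\perp(x,\eta),
\]
where $f=\E_\eta F$ and $z=\E_\eta(F\eta)/h$. Then $F^\perp$ is orthogonal to the affine functions of $\eta$. Put $R(x)=(\E_\eta|F^\perp|^2)^{1/2}$. Since $e_{n+1}=F(\hX_n,\Delta W_n)$, orthogonality and \eqref{eq:rho} give
\begin{equation}
\label{eq:orth}
\norm{f(\hX_n)}^2+h\norm{z(\hX_n)}^2\leq M^2,\qquad h\norm{z(\hX_n)-\zeta_n}^2+\norm{R(\hX_n)}^2\leq\norm{\rho_n}^2.
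\end{equation}

By the chain rule, $\partial_{x_i}F=(z+\nabla_\eta F^\perp)\cdot\xi_i$, where $\xi_i=b^{-1}(\mathbf e_i+h\,\partial_ia+(\partial_ib)\eta)$ and $\mathbf e_i$ is the $i$-th unit vector. For a polynomial vector field $P(\eta)$,
\[
\E_\eta(\nabla_\eta F^\perp\cdot P)=\E_\eta\big(F^\perp\,(\eta\cdot P/h-\dv P)\big).
\]
For $P=\xi_i$, the factor multiplying $F^\perp$ is a linear function of $\eta$, which contributes nothing, plus a term bounded in $L^2$. For $P=\xi_i\eta_j$ the whole factor is bounded in $L^2$. Differentiating the definitions of $f$ and $z$ thus gives
\begin{equation}
\label{eq:derivs}
|b^\top\nabla f-z|\preceq h|z|+R,\qquad |\nabla z|\preceq|z|+R/h.
\end{equation}

Now let $G$ be any $C^1$ field with $|G|\preceq1$ and $|\nabla G|\preceq1+R/h$. Evaluate all functions at $\hX_n$. By \eqref{eq:orth} and \eqref{eq:derivs},
\[
|\E(\zeta_n\cdot G)-\E(\nabla f\cdot bG)|\preceq h^{-1/2}\norm{\rho_n}+h^{1/2}M+\norm{\rho_n}\preceq\omega(1+\norm{\rho_n}/h).
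\]
By the first bound of lemma~\ref{lem:ibp},
\[
|\E(\nabla f\cdot bG)|\leq|\E\dv(fbG)|+|\E(f\dv(bG))|\preceq M(1+\norm{\rho_n}/h).
\]
This bounds the first term in the lemma.

For the second, take $G=\chi(z)$ with $\chi(z)=z/\sqrt{1+|z|^2}$. This choice is allowed by \eqref{eq:derivs}, because $|\nabla\chi(z)|\preceq1/(1+|z|)$. The function $\min\{|z|,|z|^2\}$ is Lipschitz and is at most $\sqrt2\,z\cdot\chi(z)$. Hence
\[
\min\{|\zeta_n|,|\zeta_n|^2\}\leq\sqrt2\,\zeta_n\cdot G+C|z-\zeta_n|.
\]
Taking expectations and using \eqref{eq:orth} finishes the proof.
\end{proof}

\subsubsection{Comparison with nearby candidates}

\begin{lemma}
\label{lem:compare}
Let $\Delta t\leq c_0$, $\lambda\in[0,1]$ and $\sigma\in(0,\frac1{12}]$. Let $\alpha_0,\dots,\alpha_N\in[0,S]$ satisfy $\lambda\alpha_N=0$, and suppose that the slopes $\beta_n=w_n(\alpha_{n+1}-\alpha_n)$ lie in $[-1,1]$. Put $\psi_n=e_n+\lambda U_n$. Then, with sums over $n<N$,
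\begin{multline}
\label{eq:master}
w_N\alpha_N\norm{e_N}^2+\sum w_n\alpha_n\big(\norm{\rho_n}^2+\lambda\norm{r_n^*}^2\big)+2\sum\beta_n\E(r_n\psi_{n+1})\\
\leq\frac{\varepsilon^2}\sigma+C\sigma(M^2+\lambda^2)+C\sum w_n\alpha_nh_n^2\Big(\frac M{t_{n+1}}+h_n+\lambda^2+M^2+\E\min\{1,|\zeta_n|^2\}\Big).
\end{multline}
The constant $C$ does not depend on $\lambda$, $\sigma$ or $\alpha$.
\end{lemma}

\begin{proof}
Put $s=\sigma/S$ and $s_n=s\alpha_n\leq\sigma$, and consider the candidate
\[
\tilde v_n=(1-s_n)v_n+s_n(1-\lambda)u(t_n,\cdot).
\]
Let $\phi_n$ and $\tilde\phi_n$ be the values of the driver for $v$ and $\tilde v$. Define the $\mathcal F_{t_n}$-measurable variable $\nu_n$ by
\[
s_n\nu_n=\tilde\phi_n-(1-s_n)\phi_n-s_n(1-\lambda)\phi_n^*,
\]
with $\nu_n=0$ if $s_n=0$. Substitution shows that the residual of $\tilde v$ is
\[
\tilde r_n=r_n-s\Big(\alpha_nD_n+\frac{\beta_n}{w_n}\psi_{n+1}\Big),\qquad D_n=\rho_n+\lambda r_n^*+h_n\nu_n.
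\]

We claim that
\begin{equation}
\label{eq:nu}
|\nu_n|\preceq\lambda+|e_n|+\min\{1,|\zeta_n|\}.
\end{equation}
Since $s_n\nu_n=\tilde\phi_n-\phi_n+s_n(\delta_n+\lambda\phi_n^*)$, the Lipschitz property gives $|\nu_n|\preceq\lambda+|e_n|+|\zeta_n|$. Next write $(y,z)=(\hY_n,\hZ_n)$ and suppress $(t_n,\hX_n)$. Then $\tilde\phi_n=\phi(y,(1-s_n)z)+O(s_n(1+|e_n|))$. By assumption~\ref{as:driver}, the derivative of $q\mapsto\phi(y,qz)/q$ is at most $K(1+|y|)/q^2$ in modulus. Integrating over $[1-s_n,1]$ gives
\[
|\phi(y,(1-s_n)z)-(1-s_n)\phi(y,z)|\leq s_nK(1+|y|).
\]
Thus also $|\nu_n|\preceq1+|e_n|$, and \eqref{eq:nu} follows.

As $\lambda\alpha_N=0$, both terminal terms of the loss are multiplied by $(1-s_N)^2\leq1-s_N$. We expand $\Loss(\tilde v)-\Loss(v)\geq-\varepsilon^2/S$ and divide by $s$, which gives
\begin{multline*}
w_N\alpha_N\norm{e_N}^2+2\sum w_n\alpha_n\E(r_nD_n)+2\sum\beta_n\E(r_n\psi_{n+1})\\
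\leq\frac{\varepsilon^2}\sigma+2\sigma\sum w_n\alpha_n\norm{D_n}^2+\frac{2\sigma}S\sum\frac{\norm{\psi_{n+1}}^2}{w_n}.
\end{multline*}
The last term is at most $C\sigma(M^2+\lambda^2)$. Since $\E(m_n\nu_n)=0$,
\[
\E(r_nD_n)=\norm{\rho_n}^2+\lambda\norm{r_n^*}^2+(1+\lambda)\E(r_n^*\rho_n)+h_n\E\big((\rho_n+r_n^*-m_n)\nu_n\big).
\]
By \eqref{eq:taylor}, \eqref{eq:corr} and Young's inequality,
\[
2\E(r_nD_n)\geq\tfrac32\norm{\rho_n}^2+2\lambda\norm{r_n^*}^2-Ch_n^2\big(M/t_{n+1}+h_n+\norm{\nu_n}^2\big).
\]
Finally, $2\sigma\norm{D_n}^2\leq\frac12(\norm{\rho_n}^2+\lambda\norm{r_n^*}^2+h_n^2\norm{\nu_n}^2)$. These bounds and \eqref{eq:nu} give \eqref{eq:master}.
\end{proof}

\subsection{Strong error bounds}

\subsubsection{The lower bound}

\begin{assumption}
\label{as:lower}
The function $g$ is not constant, and $w_{n-1}\leq Kw_n$ for $0<n<N$.
\end{assumption}

So the weights may rise at any rate, and may fall by any fixed factor per step, since $K$ can be enlarged. The grid and the terminal weights are unrestricted.

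\begin{theorem}
\label{thm:lower}
Under assumption~\ref{as:lower}, every candidate satisfies
\[
\Err(v)+\varepsilon(v)\succeq\frac1{\log(1+\Lambda)}.
\]
\end{theorem}

\begin{proof}
Put $\Gamma=\log(1+\Lambda)\geq\log2$. By lemma~\ref{lem:omega} we must show that $\omega+\varepsilon\succeq1/\Gamma$. We may assume that $\omega+\varepsilon\leq c_1$ for a small constant $c_1\leq\frac1{12}$, and in particular that $\Delta t$ is small.

\emph{Step 1: the solution has a residual of size $h_n$.} As $g$ is bounded and not constant, $\nabla^2g\neq0$ on some open set. The law of $X_T$ charges every non-empty open set, by ellipticity and the support theorem \cite{SV}. So the continuous function $t\mapsto\norm{(b^\top\nabla^2u\,b)(t,X_t)}$ is bounded away from zero on some interval $[\tau,T]$ with $0<\tau<T$. Strong convergence of $\hX$ and \eqref{eq:taylor} give a constant $q>0$ such that
\begin{equation}
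\label{eq:q}
\norm{r_n^*}^2\geq qh_n^2\quad\text{for }n_0\leq n<N,
\end{equation}
where $n_0$ is the first index with $t_{n_0}\geq\tau$.

\emph{Step 2: the residuals are bounded.} Replace $v_n$ by $u(t_n,\cdot)$ for a single $n<N$. This changes $r_n$ to $r_n^*+e_{n+1}$ and $r_{n-1}$ to $r_{n-1}-e_n$, and changes nothing else. The loss falls by at most $\varepsilon^2/S\leq w_n\varepsilon^2$. Dividing by $w_n$ gives
\[
\norm{r_n}^2\leq\varepsilon^2+(M+Ch_n)^2+K(2M\norm{r_{n-1}}+M^2),
\]
where the last term is absent for $n=0$. Taking the maximum over $n$ shows that $\max_n\norm{r_n}\preceq\omega+\varepsilon$. In particular $\norm{\rho_{n_0}}\preceq1$.

\emph{Step 3: the choice of $\alpha$.} We use a cut-off function, as in Caccioppoli's inequality, with time measured on the clock $y_n=\sum_{k=n_0}^{n-1}1/w_k$. Put
\[
L(y)=\min\{y,y_N-y\},\qquad \ell=\frac{T}{\Delta t\,\max_{k<N}w_k},\qquad \Phi(x)=\frac{x^2}{x+\ell}.
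\]
Let $L_n=L(y_n)$ and $\alpha_n=\Phi(L_n)$ for $n_0\leq n\leq N$, and let $\alpha_n=0$ for $n<n_0$. Then $0\leq\alpha_n\leq S$ and $\alpha_{n_0}=\alpha_N=0$. For $n\geq n_0$, the slope $\beta_n$ is the mean of $(\Phi\circ L)'$ over $[y_n,y_{n+1}]$. Since $\Phi'$ increases from $0$ towards $1$, we have $|\beta_n|\leq1$, and the sequence $(\beta_n)$ has total variation at most $4$.

Let $n_0<n<N$. Then $1/w_n\leq y_N-y_n$ and $1/w_n\leq K/w_{n-1}\leq Ky_n$. Therefore $L\leq(1+K)L_n$ on $[y_n,y_{n+1}]$. As $\Phi'(x)\leq2x/(x+\ell)$, it follows that $|\beta_n|\preceq L_n/(L_n+\ell)$. Since $y_N/\ell\leq\Lambda$,
\begin{equation}
\label{eq:capacity}
\sum_{n_0<n<N}\frac{\beta_n^2}{w_n\alpha_n}\preceq\sum_{n_0<n<N}\frac1{w_n(L_n+\ell)}\preceq\int_0^{y_N}\frac{dy}{L(y)+\ell}\leq2\Gamma.
\end{equation}

Let $\mathcal I$ be the set of $n$ for which $t_n$ lies in the middle third of $[\tau,T]$. For $n\in\mathcal I$, both $n-n_0$ and $N-n$ are at least $c/\Delta t$. So $L_n\succeq\ell$, and hence $\alpha_n\succeq L_n+\ell$. Define
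\[
Q=\sum w_n\alpha_n(\norm{\rho_n}^2+h_n^2).
\]
The Cauchy--Schwarz inequality and \eqref{eq:capacity} give
\begin{equation}
\label{eq:Qlower}
1\preceq\Big(\sum_{n\in\mathcal I}h_n\Big)^2\leq Q\sum_{n\in\mathcal I}\frac1{w_n\alpha_n}\preceq Q\,\Gamma.
\end{equation}

\emph{Step 4: the comparison.} Apply lemma~\ref{lem:compare} with this $\alpha$. By lemma~\ref{lem:interp}, the last term of \eqref{eq:master} is at most
\[
C\sum w_n\alpha_n\big((\lambda^2+\omega)h_n^2+\omega h_n\norm{\rho_n}\big).
\]
Fix $\lambda\in(0,1]$ with $C\lambda\leq q/4$, and then take $c_1$ small. By \eqref{eq:q} and Young's inequality, the expression above is at most half of $\sum w_n\alpha_n(\norm{\rho_n}^2+\lambda\norm{r_n^*}^2)$. We choose $\sigma=\varepsilon$, or let $\sigma\to0$ if $\varepsilon=0$, and obtain
\begin{equation}
\label{eq:Qupper}
Q\preceq\varepsilon+\Big|\sum_{n=n_0}^{N-1}\beta_n\E(r_n\psi_{n+1})\Big|.
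\end{equation}

\emph{Step 5: the remaining sum nearly telescopes.} Put $B_n=\E(e_nU_n)$, so that $|B_n|\preceq M$. In this step, $\approx$ means equality up to $O(\omega(h_n+\norm{\rho_n}))$. Clearly $\E(r_ne_{n+1})\approx0$. Next, $\norm{U_{n+1}-U_n}\preceq h_n^{1/2}$ and $\E(r_n^*U_n)=O(h_n^{3/2})$, so
\[
\E(r_nU_{n+1})\approx\E(\rho_nU_n)=\E(e_{n+1}U_n)-B_n-h_n\E(\delta_nU_n).
\]
Using $\norm{U_{n+1}-U_n-Z_n^*\cdot\Delta W_n}\preceq h_n$ and then \eqref{eq:rho},
\[
\E(e_{n+1}U_n)\approx B_{n+1}-\E(e_{n+1}Z_n^*\cdot\Delta W_n)\approx B_{n+1}-h_n\E(\zeta_n\cdot Z_n^*).
\]
By assumption~\ref{as:driver},
\[
\delta_n=\nabla_z\phi(t_n,\hX_n,U_n,Z_n^*)\cdot\zeta_n+O\big(|e_n|+\min\{|\zeta_n|,|\zeta_n|^2\}\big).
\]
Apply lemma~\ref{lem:interp} with $G=b^\top\nabla u+u\,\nabla_z\phi(t_n,\cdot,u,b^\top\nabla u)$, evaluated at time $t_n$. It gives $h_n\E(\zeta_n\cdot Z_n^*+\delta_nU_n)\approx0$. Altogether,
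\[
\E(r_n\psi_{n+1})\approx\lambda(B_{n+1}-B_n).
\]

As $(\beta_n)$ has bounded variation, summation by parts gives $|\sum\beta_n(B_{n+1}-B_n)|\preceq M$. Step 2, the Cauchy--Schwarz inequality and \eqref{eq:capacity} give
\[
\sum_{n=n_0}^{N-1}|\beta_n|(h_n+\norm{\rho_n})\preceq1+(\Gamma Q)^{1/2}.
\]
So \eqref{eq:Qupper} becomes $Q\preceq\varepsilon+\omega+\omega(\Gamma Q)^{1/2}$. With \eqref{eq:Qlower}, this yields
\[
1/\Gamma\preceq Q\preceq\varepsilon+\omega+\omega^2\Gamma.
\]
Either $\omega\Gamma\geq1$ or $\omega^2\Gamma\leq\omega$. In both cases $\omega+\varepsilon\succeq1/\Gamma$.
\end{proof}

\begin{corollary}
\label{cor:uniform}
Let $g$ be non-constant. Take unit weights, and either $t_n=nT/N$ or the Chebyshev points $t_n=\frac T2(1-\cos(\pi n/N))$. There is $c>0$ such that, for all large $N$, every candidate with $\Loss(v)\leq(1+c)\inf\Loss$ satisfies
\[
\max_n\norm{Y_{t_n}-\hY_n}\geq c\qquad\text{and}\qquad\max_n\sup_x|v_n(x)-u(t_n,x)|\geq c.
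\]
\end{corollary}

\begin{proof}
Here $\Lambda\leq\pi/2$ and $\inf\Loss\leq\Loss(u)\preceq1/N$, so $\varepsilon^2$ is at most a fixed multiple of $c$. For small $c$ and large $N$, theorem~\ref{thm:lower} and lemma~\ref{lem:omega} give $M\succeq1$. Both quantities in the statement are at least $M-C\Delta t^{1/2}$.
\end{proof}

\begin{remark}
This disproves the suggestion in \cite{SM} that minimisers have $\epsilon_\theta=O(\Delta t^{1/2})$. Averaging the loss over antithetic paths does not change its expectation, so it cannot help. Nor can the terminal weights, since theorem~\ref{thm:lower} is uniform in $w_N$ and $w'$.
\end{remark}

\subsubsection{The matching upper bound}

Convergence is ensured by the smallness of a single computable number,
\[
\mu=\max_{n<N}\frac{h_n}{\sqrt{t_{n+1}}}\sum_{k=n}^N\frac{w_n}{w_k}.
\]

\begin{theorem}
\label{thm:upper}
There is $c>0$ such that, for every design with $\mu\leq c$, every candidate satisfies
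\[
\Err(v)+\Big(\int_0^T\norm{Z_t-\overline Z_t}^2dt\Big)^{1/2}\preceq\mu+\Delta t^{1/2}+\varepsilon(v).
\]
\end{theorem}

\begin{proof}
Note that $\Delta t\leq\mu\sqrt T$ is small. Put $V^2=M^2+\sum_{n<N}h_n\norm{\zeta_n}^2$. Fix $j\leq N$, and apply lemma~\ref{lem:compare} with
\[
\lambda=0,\qquad\alpha_n=\sum_{k=\max\{n,j\}}^N\frac1{w_k}.
\]
Then $\beta_n=0$ for $n<j$. For $j\leq n<N$ we have $\beta_n=-1$ and $w_n\alpha_n\geq1$. Also $w_N\alpha_N=1$. So the left side of \eqref{eq:master} is at least
\begin{multline*}
\norm{e_N}^2+\sum_{n=j}^{N-1}\Big(\norm{e_{n+1}-\rho_n}^2-\norm{e_{n+1}}^2-2\E(r_n^*e_{n+1})\Big)\\
\geq\norm{e_j}^2+\sum_{n=j}^{N-1}\Big(\tfrac12h_n\norm{\zeta_n}^2-Ch_n\norm{e_n}^2-2\E(r_n^*e_{n+1})\Big),
\end{multline*}
where we used \eqref{eq:energy}.

By the definition of $\mu$, both $h_n$ and $w_n\alpha_nh_n$ are at most $\mu\sqrt{t_{n+1}}$. Moreover $\sum h_n/\sqrt{t_{n+1}}\leq2\sqrt T$. Hence \eqref{eq:corr} gives $\sum|\E(r_n^*e_{n+1})|\preceq(\mu+\Delta t^{1/2})M$, and the last term of \eqref{eq:master} is at most $C\mu(M+\Delta t+V^2)$. For every $j$ we have therefore shown that
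\[
\norm{e_j}^2+\sum_{n=j}^{N-1}h_n\norm{\zeta_n}^2\preceq\sum_{n=j}^{N-1}h_n\norm{e_n}^2+\Theta,\qquad
\Theta=\frac{\varepsilon^2}\sigma+(\sigma+\mu)V^2+(\mu+\Delta t^{1/2})V+\mu\Delta t.
\]
The discrete Gr\"onwall inequality gives $V^2\preceq\Theta$, with a constant independent of $\sigma$. Fixing $\sigma$ and $c$ small, we deduce that $V\preceq\varepsilon+\mu+\Delta t^{1/2}$. Lemma~\ref{lem:omega} now bounds $\Err$. The bound for $Z$ follows because $b^\top\nabla u$ is Lipschitz.
\end{proof}

We can now optimise over designs. The \emph{trained error} of a design is
\[
\lim_{\eta\downarrow0}\ \sup\{\Err(v):\varepsilon(v)\leq\eta\}.
\]
Let $\Err_*(N,\kappa)$ be its infimum over the designs with $N$ steps which satisfy assumption~\ref{as:lower} and $\max_{n<N}w_n\leq\kappa\min_{n<N}w_n$.

\begin{theorem}
\label{thm:optimal}
Let $g$ be non-constant. There is $N_0$ such that, for all $N\geq N_0$ and $\kappa\geq1$,
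\[
\Err_*(N,\kappa)\asymp\frac1{\sqrt N}+\frac1{\log(\kappa N)}.
\]
In particular, the best rate for Raissi's loss over all grids is $1/\log N$. It is attained by
\begin{equation}
\label{eq:grid}
t_n=Ts_n^2,\qquad s_n=\frac1A\sum_{k=0}^{n-1}\frac1{N-k+\sqrt N},\qquad A=\sum_{k=1}^N\frac1{k+\sqrt N}.
\end{equation}
\end{theorem}

\begin{proof}
We always have $\Delta t\geq T/N$ and $\Lambda\leq\kappa N$. The lower bound follows from lemma~\ref{lem:omega} and theorem~\ref{thm:lower}.

For the upper bound, any grid of the form $t_n=Ts_n^2$ satisfies $h_n\leq2\sqrt{Tt_{n+1}}\,(s_{n+1}-s_n)$. If $\kappa\leq N$, take unit weights and the grid \eqref{eq:grid}. Comparison with an integral gives $A\geq\frac12\log N$. Hence
\[
\mu\leq\frac{2\sqrt T}A\max_{n<N}\frac{N-n+1}{N-n+\sqrt N}\leq\frac{4\sqrt T}{\log N},\qquad\Delta t\preceq N^{-1/2}.
\]
Theorem~\ref{thm:upper} bounds the trained error by $C/\log N\leq2C/\log(\kappa N)$.

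If $\kappa>N$, take $s_n=n/N$ and $w_n=\kappa^{n/N}$. Then $\Delta t\leq2T/N$ and
\begin{equation}
\label{eq:expweights}
\mu\leq\frac{2\sqrt T}{N(1-\kappa^{-1/N})}\leq2\sqrt T\Big(\frac1N+\frac1{\log\kappa}\Big).
\end{equation}
Theorem~\ref{thm:upper} applies again, and $2\log\kappa\geq\log(\kappa N)$.
\end{proof}

\begin{remark}
The bound \eqref{eq:expweights} holds for every $\kappa>1$, and that design has $\Lambda\leq2\kappa$. So theorem~\ref{thm:lower} is sharp at every dynamic range from a large constant up to $\exp(\sqrt N)$. Beyond this, the discretisation error dominates.
\end{remark}

\subsubsection{The loss with a Hessian term}

For comparison, consider the loss $\Loss^H$ proposed in \cite{SM}. It replaces $r_n$ by
\[
r_n^H=r_n-\tfrac12(\Delta W_n^\top\widehat H_n\Delta W_n-h_n\tr\widehat H_n),\qquad\widehat H_n=b_n^\top\nabla^2v_n(\hX_n)b_n,
\]
for $C^2$ candidates whose Hessians grow at most polynomially. A standard a posteriori argument (cf.\ \cite{BS,XZ}) shows that this loss escapes the barrier.

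\begin{proposition}
\label{prop:hessian}
Take unit weights and a uniform grid with $N$ large. Then $\Err(v)\preceq N^{-1/2}+\varepsilon^H(v)$, where $\varepsilon^H$ is the training gap for $\Loss^H$.
\end{proposition}

\begin{proof}
Both $m_n$ and $r_n-r_n^H$ are orthogonal to $\mathcal A_n$. So $e_{n+1}-\rho_n$, which lies in $\mathcal A_n$, is the orthogonal projection of $e_{n+1}-r_n^H+r_n^*-m_n$ onto that space. By \eqref{eq:energy} and \eqref{eq:taylor},
\[
\norm{e_n}\leq(1+C\Delta t)\big(\norm{e_{n+1}}+\norm{r_n^H}+C\Delta t^{3/2}\big).
\]
Iterating gives $M\preceq(N\Loss^H(v))^{1/2}+N^{-1/2}$. Finally, $\inf\Loss^H\leq\Loss^H(u)\preceq N^{-2}$ by \eqref{eq:taylor}.
\end{proof}

\subsection{An exactly solvable example}
\label{sec:heat}

Let $X=W$, $\phi=0$ and $T=1$, and let $g$ be continuous with polynomial growth. Take uniform grids, unit weights and $w'=0$. Write $Y_t^{(k)}$ for the component of $Y_t=\E(g(W_1)\mid\mathcal F_t)$ in the $k$-th Wiener chaos.

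\begin{theorem}
\label{thm:heat}
Let $v^N$ be a candidate on the grid with $N$ steps, and suppose that $\varepsilon(v^N)\to0$. Then for each $t\in(0,1]$,
\[
\overline Y_t\to\sum_{k=0}^\infty t^{p_k}Y_t^{(k)}\quad\text{in }L^2,\qquad p_0=0,\quad p_k=\frac{\sqrt{(k-1)(3k-1)}-(k-1)}2\ \text{ for }k\geq1.
\]
Also $\overline Y_0\to Y_0$.
\end{theorem}

\begin{proof}
For a multi-index $\mathbf k$ of order $k$, let $P_{\mathbf k}(t,x)$ be the space-time Hermite polynomial, normalised so that the martingale $P_{\mathbf k}(t,W_t)$ has second moment $t^k$. Expand $g=\sum g_{\mathbf k}P_{\mathbf k}(1,\cdot)$ and $v_n=\sum c_{n,\mathbf k}P_{\mathbf k}(t_n,\cdot)$. For $n=0$ only the value and gradient at the origin matter, and these are the coefficients with $k\leq1$.

By the addition formula, $P_{\mathbf k}(t_{n+1},W_{t_{n+1}})$ is a combination of the orthogonal products $P_{\mathbf k-\mathbf j}(t_n,W_{t_n})P_{\mathbf j}(h,\Delta W_n)$, where $h=1/N$. The terms with $|\mathbf j|\leq1$ sum to $P_{\mathbf k}(t_n,W_{t_n})+\nabla P_{\mathbf k}(t_n,W_{t_n})\cdot\Delta W_n$. So the loss is a sum over $\mathbf k$ of the separate expressions
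\[
(c_N-g_{\mathbf k})^2+\sum_{n<N}\Big((c_{n+1}-c_n)^2(t_n^k+kt_n^{k-1}h)+c_{n+1}^2(t_{n+1}^k-t_n^k-kt_n^{k-1}h)\Big),
\]
where $c_n=c_{n,\mathbf k}$. Let $J_N$ be $N$ times this expression with $g_{\mathbf k}=1$, and let $c^N$ minimise it. Truncation does not increase $J_N$, so we may take $0\leq c^N\leq1$. For $k\leq1$ we have $c^N\equiv1$.

Let $k\geq2$ and $p=p_k$, so that $p(p+k-1)=\frac12k(k-1)$. For a bounded, locally $H^1$ function $c$ on $(0,1]$ with $c(1)=1$, integrating the derivative of $pt^{k-1}c^2$ gives
\begin{equation}
\label{eq:J}
J(c):=\int_0^1\Big(t^k\dot c^2+\tfrac12k(k-1)t^{k-2}c^2\Big)dt=p+\int_0^1t^k\Big(\dot c-\frac{pc}t\Big)^2dt.
\end{equation}
Evaluating $J_N$ on $\max\{t,\delta\}^p$, and letting $N\to\infty$ and then $\delta\to0$, gives $\limsup J_N(c^N)\leq p$. So the piecewise linear interpolants of $c^N$ are bounded in $H^1(\delta,1)$ for each $\delta>0$, and are precompact for locally uniform convergence on $(0,1]$. Every limit $c$ has $c(1)=1$, and $J(c)\leq p$ by weak lower semicontinuity. By \eqref{eq:J}, $c(t)=t^p$.

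Dominated convergence over $\mathbf k$ now proves the theorem for the series with coefficients $g_{\mathbf k}c^N_n$. Its loss is $\inf\Loss$, because its finite truncations are candidates. Let $d_n$ be the difference between $v^N_n(W_{t_n})$ and this series, and let $r_n'$ be the residuals of the difference. As the loss is quadratic,
\[
\norm{d_N}^2+\sum_{n<N}\norm{r_n'}^2=\frac{\varepsilon(v^N)^2}{N+1}.
\]
Since $d_n=\E(d_{n+1}-r_n'\mid\mathcal F_{t_n})$, the Cauchy--Schwarz inequality gives $\max_n\norm{d_n}\leq\varepsilon(v^N)\to0$.
\end{proof}

For $g(x)=|x|^2$ the solution is $Y_t=d+(|W_t|^2-td)$, whereas the trained paths converge to
\[
d+t^{(\sqrt5-1)/2}\,(|W_t|^2-td).
\]
The $L^2$ error vanishes at both ends of the interval, and peaks near $t=0.46$ at about $0.25\sqrt d$. Relative to $\E Y_t=d$, this is $25\%$ in one dimension and $2.5\%$ in a hundred. A test at $t=0$ would miss the failure, and a test in high dimension could mistake it for training noise. The shape of the error is consistent with the better accuracy at the endpoints noted in \cite{SM}, although that observation concerns a different equation.

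\section{Future research}
\label{sec:future}

\subsection{Coupled and degenerate equations}

In a coupled system the candidate also moves the forward process, and might lower the loss by steering it towards regions where $\nabla^2u$ is small. We do not know whether theorem~\ref{thm:upper} survives this. Our assumptions also exclude the unbounded, degenerate coefficients of the Black--Scholes--Barenblatt example in \cite{Raissi,SM}, for which weighted versions of lemmas~\ref{lem:ibp} and~\ref{lem:interp} would be needed.

\subsection{Optimisation and finite samples}

We have not estimated the work needed to make $\varepsilon$ small, which is likely to grow with $\Lambda$. A small or briefly trained network has a positive training gap and may be more accurate than a minimiser. It would be useful to know whether some stopping rule exploits this reliably. Training on a fixed batch of paths adds a generalisation error, which we have not treated.

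\section{Conclusions}
\label{sec:conclusions}

For every problem in our class with non-constant terminal data, minimising Raissi's loss on a uniform or Chebyshev grid leaves an error of order one in the backward path. Grading the grid or the weights does restore convergence, at the sharp rate $N^{-1/2}+1/\log(\kappa N)$. Reaching accuracy $\epsilon$ in this way requires a dynamic range of order $\exp(c/\epsilon)$.

Multilevel Monte Carlo estimators such as those of \cite{SM} need networks whose errors tend to zero from one level to the next. Increasingly well trained minimisers of the standard loss do not supply these. A polynomial rate without extreme weights requires a change to the residual or to the way it is minimised. The Hessian term, which was proposed in \cite{SM} to reduce variance, is one such change.

\end{document}
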